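# Global Convergence and Exact Network Partition by DeepWalk With Negative Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Random-walk embeddings such as DeepWalk are computed by stochastic gradient descent (SGD) on a nonconvex loss. Existing guarantees concern a spectral surrogate, an exact global minimizer, or gradient descent stopped while it is still almost linear. We prove that SGD on the negative-sampling loss converges globally on stochastic block models of at least polylogarithmic degree. The result allows any fixed number $K$ of blocks, any fixed embedding dimension $r\ge K$, and the constant-scale initialization of word2vec. No regularization, projection or injected noise is used. After $n\,\mathrm{polylog}(n)$ updates on an $n$-vertex network, every learned inner product is close to the shifted pointwise mutual information of the two blocks, and $K$-means recovers the partition exactly. The proof views the algorithm as a Hebbian recursion driven by a nearly lumpable Markov chain.

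# 1 Introduction

Vector representations of vertices are a standard input to clustering, classification and link prediction. DeepWalk [12] and node2vec [7] obtain them by feeding random walks to the skip-gram model of word2vec [10]. With negative sampling, each update changes only a few short vectors, so these methods scale to very large networks.

In this paper, we ask whether this training procedure finds the latent partition of a network. Zhang and Tang [15] and Barot, Bhamidi and Dhara [1] replace training by a singular value decomposition. Davison, Morgan and Ward [4] assume that a global minimizer has been found. Harker and Bhaskara [8] point out that the algorithmic question is thereby left open. They answer it for one-dimensional embeddings that stay close enough to zero for the dynamics to be linearized. To our knowledge, no previous result follows the training through its nonlinear phase to an optimum.

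We give such a result for block models of degree at least $\log^{25}n$. The starting point is the approach of Yang, Braverman, Zhao and Wang [14] to online factorization of Markov chains. They apply a Hebbian update to the self-adjoint dilation of each observed transition, approximate the iterates by an ordinary differential equation (ODE), and use lumpability to cluster the limit. Negative sampling is the same dilated update, with a logistic factor in place of their Lagrange multiplier. We use lumpability along the entire trajectory: vertices of one block descend a common convex function, so they cannot drift apart. The dilation supplies a conserved quantity, which takes over the role of their orthonormality constraint.

Two difficulties remain. The iterates depend on the random graph, and they may pass near many saddle points. Both are handled through one consequence of lumpability, namely that only $Kr$ coordinates can drive two trajectories apart. Our leave-one-out argument is related to [2], and it synchronizes trajectories through finitely many modes in the spirit of [6]. Our escape argument uses the coupling idea of [9] and the observation of [3] that sampling noise can excite directions of negative curvature. The conservation law is well known [5], and the benefit of an unbalanced initialization appears in [11].

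**Notation:** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|W\|_\infty$ for the largest row norm of $W$. Let $\ell=\log n$ and $\sigma(x)=1/(1+e^{-x})$. Positive constants $c,C$ depend only on quantities declared fixed, and $n$ is sufficiently large. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $e^{-c\ell^2}$.

# 2 Preliminaries

**Block Models and Random Walks:** The vertex set $[n]$ is divided into blocks $S_1,\dots,S_K$ of sizes $\pi_an$, and $\kappa(i)$ denotes the block of $i$. The number $K$, the proportions $\pi_a>0$, and a symmetric $K\times K$ matrix $B$ with positive entries are fixed. Let $\bar A_{ij}=dB_{\kappa(i)\kappa(j)}/n\le1$. The adjacency matrix $A$ is symmetric with zero diagonal, and its entries $A_{ij}\sim\mathrm{Bernoulli}(\bar A_{ij})$, $i<j$, are independent.

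Let $P$ be the transition matrix of the simple random walk. Let $\mu_i\propto\deg(i)$ be its stationary distribution, and let $\nu_i\propto\deg(i)^\beta$ for a fixed $\beta\ge0$. The usual choice is $\beta=3/4$. A bar indicates that an object is computed from $\bar A$ instead of $A$.

The chain $\bar P$ is lumpable, since $\bar P_{ij}$ depends only on $\kappa(i)$ and $\kappa(j)$. We assume that no two rows of $B$ are proportional. This says exactly that different blocks have different transition probabilities.

**Training Examples:** Fix a negative-sampling ratio $k>0$ and window weights $\theta_1\ge\dots\ge\theta_w>0$ summing to one. An example $\omega=(i,j,y)$ starts with $i\sim\mu$.

- With probability $1/(k+1)$, set $y=+1$, draw $h\sim\theta$, and let $j$ be the endpoint of an $h$-step walk from $i$.
- Otherwise, set $y=-1$ and draw $j\sim\nu$.

Put $N^y_{ij}=n\,\mathbb P[\omega=(i,j,y)\mid A]$. Then

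$$N^+=\frac{n}{k+1}\,\mathrm{diag}(\mu)\sum_h\theta_hP^h,\qquad N^-=\frac{nk}{k+1}\,\mu\nu^\top .$$

The matrix $N^+$ is symmetric. Moreover, $\bar N^y_{ij}=q^y_{\kappa(i)\kappa(j)}/n$ for fixed numbers $q^y_{ab}>0$.

**Definition 1** (Target Scores). *The shifted pointwise mutual information of blocks $a$ and $b$ is $X^*_{ab}=\log(q^+_{ab}/q^-_{ab})$.*

**Our Problem of Interest:** Given independent examples from one realization of $A$, does SGD learn $X^*$ and reveal $S_1,\dots,S_K$?

# 3 Method

## 3.1 The Nonconvex Optimization Model

Fix $r\ge K$. Vertex $i$ has an input vector $u_i\in\mathbb R^r$ and a context vector $v_i\in\mathbb R^r$. These are the rows of $U$ and $V$, and we put $W=[U;V]\in\mathbb R^{2n\times r}$. The negative-sampling objective is

$$L(W)=n\,\mathbb E_\omega f(W;\omega),\qquad f(W;\omega)=-\log\sigma(y\,u_i^\top v_j).$$

Let $\psi_y(x)=y\sigma(-yx)$ and $G_{ij}=\sum_yN^y_{ij}\psi_y(u_i^\top v_j)$. The gradient is given by a dilation:

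$$-\nabla L(W)=\begin{bmatrix}0&G\\G^\top&0\end{bmatrix}W. \tag{1}$$

The same identity holds for $\bar L$ and $\bar G$.

## 3.2 The Algorithm as a Hebbian Recursion

Let $E_{ij}$ be the $n\times n$ matrix whose only nonzero entry is a one at $(i,j)$. Fix any $\alpha>0$. The word2vec implementation uses $\alpha=1/(2r)$.

**Algorithm 1** SGD for DeepWalk with negative sampling

> **Initialize:** Draw the entries of $U$ independently and uniformly from $[-\alpha,\alpha]$, and set $V=0$.
>
> **Repeat:** Draw an example $(i,j,y)$ and set
> $$W\leftarrow W+\eta\,\psi_y(u_i^\top v_j)\begin{bmatrix}0&E_{ij}\\E_{ij}^\top&0\end{bmatrix}W.$$

This update equals $W-\eta\nabla f(W;\omega)$, and it touches only the rows $u_i$ and $v_j$.

## 3.3 Recovering the Network Partition

Take the rows of $V$, or those of $U$. Find $K$ centers whose $K$-means cost is within a fixed factor of the optimum, and assign each vertex to its nearest center.

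# 4 Theory

We first approximate the algorithm, row by row, by the gradient ODE of $\bar L$. We then show that it leaves every suboptimal equilibrium quickly. All proofs are in Appendix A.

**Assumption 1.** *$d\ge\ell^{25}$ and $n^{-1}\le\eta\le\ell^{-25}$.*

Each update advances *time* by $\eta/n$. We use the scales

$$T=\min\{d,1/\eta\}^{1/5},\qquad \varepsilon=\frac1{T\ell},\qquad \delta=\ell^{-5/4},\qquad m=\Big\lfloor\frac{\varepsilon n}{\eta}\Big\rfloor,\qquad \tau=\frac{m\eta}{n}.$$

Then $T\ge\ell^5$, $\varepsilon/2\le\tau\le\varepsilon$, and $1/n\le\eta\ll\varepsilon\ll\delta$. Also,

$$\varepsilon^2d\ge T^2\ell^3,\qquad \tau^3/\eta\ge\ell^2. \tag{2}$$

Two constants $R\ge\alpha\sqrt r$ and $R'$ will be fixed in Theorem 1. Lemmas 1–4 hold for any choice of them, and the constants in Lemmas 1 and 2 do not involve $R'$.

## 4.1 Concentration of the Graph and the Samples

Call $A$ *regular* if $\|A-\bar A\|\le\varepsilon d$ and $|\sum_{j\in S_b}(A_{ij}-\bar A_{ij})|\le\varepsilon d$ for all $i,b$. Define the discrepancy at vertex $i$ by

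$$\mathrm{disc}_i(W)=\max_{x\in\{u,v\}}\ \sup_{|z|\le R}\Big|\frac1d\sum_j(A_{ij}-\bar A_{ij})\,\sigma(-z^\top x_j)\,x_j\Big|.$$

**Lemma 1** (Regular Graphs). *W.o.p. $A$ is regular. For regular $A$ and $\|W\|_\infty\le R$:*

*(a) The row and column sums of $N^\pm$ are at most $C$, and $N^-_{ij}=(1+O(\varepsilon))\bar N^-_{ij}$.*

*(b) For each fixed smooth $F$, the matrix with entries $(N^y_{ij}-\bar N^y_{ij})F(u_i,v_j)$ has spectral norm at most $C\varepsilon$.*

*(c) $\|\nabla L(W)-\nabla\bar L(W)\|_\infty\le C(\varepsilon+\max_i\mathrm{disc}_i(W))$.*

A *round* consists of $m$ updates. We write $W_s$ for the state after $s\le\lceil T/\tau\rceil$ rounds. For a list of examples, let $\Phi$ be the composition of its updates. A list is *light* if it touches each row at most $C_*\tau/\eta$ times, where $C_*$ is any sufficiently large fixed constant.

**Lemma 2** (One Round). *Let $\|W\|_\infty,\|W'\|_\infty\le2R$ and $\Delta=W'-W$.*

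*(a) For a light list, all iterates started from $W$ stay within $C\tau$ of $W$ in $\|\cdot\|_\infty$, and $\|\Phi(W')-\Phi(W)\|_F\le2\|\Delta\|_F$. The rows of $Q=\Phi(W')-\Phi(W)-D\Phi(W)\Delta$ satisfy*

$$|Q_i|\le\sum_{j=1}^{2n}\Gamma_{ij}|\Delta_j|^2, \tag{3}$$

*where $\Gamma$ is a nonnegative matrix determined by the list and $\|\Gamma\|\le C\tau$.*

*(b) Fix a regular $A$ and the points $W,W'$. W.o.p. a fresh round is light and satisfies*

$$\|\Phi(W)-W+\tau\nabla L(W)\|_\infty\le C\tau^2,\qquad \|J-I+\tau H\|\le C\tau^2. \tag{4}$$

*Here $J$ and $H$ are the averages of $D\Phi$ and $\nabla^2L$ over the segment from $W$ to $W'$, so that $\Phi(W')-\Phi(W)=J\Delta$.*

## 4.2 ODE Characterization of Algorithm 1

Let $\Pi$ be the rank-$K$ projection on $\mathbb R^n$ that averages over blocks. Consider the convex set

$$\mathcal C=\{W:\ \|W\|_\infty\le R,\ \ |v_j-v_{j'}|\le R'\varepsilon\text{ whenever }\kappa(j)=\kappa(j')\}.$$

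Inside $\mathcal C$, only the block means of $V$ can separate two trajectories appreciably.

**Lemma 3** (Few Expanding Directions). *Let $A$ be regular, and let $W,W'\in\mathcal C$ satisfy (4). With $\Delta=[\Delta_U;\Delta_V]=W'-W$,*

$$\|\Phi(W')-\Phi(W)\|_F\le(1+C\tau\varepsilon)\|\Delta\|_F+C\tau\|\Pi\Delta_V\|_F.$$

The path of these means carries too little information to overfit the neighborhood of any vertex. This gives the next lemma.

**Lemma 4** (Typical Neighborhoods). *W.o.p., $\max_i\mathrm{disc}_i(W_s)\le\varepsilon$ for every $s$ such that $W_0,\dots,W_s\in\mathcal C$.*

**Theorem 1** (ODE Approximation). *There are constants $R,R'$ such that w.o.p. all iterates in the first $\lceil T/\tau\rceil$ rounds lie in $\mathcal C$, all these rounds are light, and*

$$\|W_{s+1}-W_s+\tau\nabla\bar L(W_s)\|_\infty\le C\tau\varepsilon, \tag{5}$$

$$\bar L(W_{s+1})\le\bar L(W_s)-\tfrac1{4\tau}\|W_{s+1}-W_s\|_F^2+Cn\tau\varepsilon^2. \tag{6}$$

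*Moreover, with $u_i^0$ denoting the initial vectors, every $W_s$ satisfies*

$$U^\top U-V^\top V\succeq\tfrac{\alpha^2n}{4}I,\qquad |u_i-u_{i'}|\le|u_i^0-u_{i'}^0|+C/\ell\quad\text{if }\kappa(i)=\kappa(i'). \tag{7}$$

*If $\alpha\sqrt r\le1$, then $\max_j|v_j|$ is bounded by a constant independent of $r$ and $\alpha$.*

## 4.3 Escape From Unstable Equilibria

We measure the error by $\mathcal E(W)=n^{-2}\sum_{i,j}(u_i^\top v_j-X^*_{\kappa(i)\kappa(j)})^2$. Let $\mathcal B(W)=\{W'\in\mathcal C:\|W'-W\|_F\le\delta\sqrt n\}$.

**Definition 2** (Saddles). *A point $W\in\mathcal C$ is a $(\zeta,\chi)$-saddle if $U^\top U\succeq\frac{\alpha^2n}4I$, $\mathcal E(W)\ge\zeta$ and $\|\nabla\bar L(W)\|_F\le\chi\sqrt n$.*

**Lemma 5** (An Excited Unstable Direction). *For each fixed $\zeta>0$ there are constants $\chi,\gamma,p_0>0$ with the following property. If $A$ is regular and $W$ is a $(\zeta,\chi)$-saddle, then there are $\lambda\in[\gamma,C]$ and $e\in\mathbb R^{2n\times r}$ with $\|e\|_F=1$ such that:*

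*(a) For all $W'\in\mathcal B(W)$, we have $-\nabla^2L(W')\preceq(\lambda+C\delta)I$ and $\|\nabla^2L(W')e+\lambda e\|_F\le C\delta$.*

*(b) $\mathbb P_\omega\big[|\langle e,\nabla f(W;\omega)\rangle|\ge c/\sqrt n\big]\ge p_0$.*

The noise along $e$ is smaller than the total noise by a factor of order $\sqrt n$. To allow step sizes as large as $1/\mathrm{polylog}(n)$, we track the response to a single example through its second-moment operator. A *phase* consists of $S+1$ rounds, where $S=\lceil4\ell/(\gamma\tau)\rceil$.

**Lemma 6** (Escape). *In the setting of Lemma 5, the algorithm started at $W$ leaves $\mathcal B(W)$ within one phase with probability at least $p=p_0/5$.*

**Theorem 2** (Global Convergence). *Fix $\xi>0$ and $R_*>0$. Under Assumption 1, w.o.p. every iterate with time in $[\frac12\log^5n,\,T]$ satisfies*

$$\max_{i,j}\big|u_i^\top v_j-X^*_{\kappa(i)\kappa(j)}\big|\le\xi\qquad\text{and}\qquad \frac{L(W)}n\le\min_{\|W'\|_\infty\le R_*}\frac{L(W')}n+\xi .$$

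## 4.4 Recovery of the Network Partition by Clustering

**Theorem 3** (Exact Recovery). *Under Assumption 1, w.o.p. the procedure of Section 3.3 applied to $V$ returns $S_1,\dots,S_K$ at every iterate with time in $[\frac12\log^5n,\,T]$. The same holds for $U$ if $\alpha\sqrt r\le\alpha_0$, where $\alpha_0>0$ is a constant independent of $r$ and $\alpha$.*

**Remark 1.** The choice $\alpha=1/(2r)$ meets the last condition for every sufficiently large fixed $r$. With $\eta=\log^{-25}n$, exact recovery takes $O(n\log^{30}n)$ updates.

# 5 Conclusions and Discussions

We have shown that SGD with negative sampling reaches a near-optimal embedding and the exact partition on block models. The result compares with the closest work as follows.

**(1)** The analysis in [8] treats full-batch descent on the softmax loss, with $r=1$ and symmetric blocks. It starts at norm $n^{-2/3}$, stops at norm $n^{-1/2}$, and gives approximate recovery at degree $n^\rho$ with $\rho>1/3$. Our analysis covers stochastic updates, general blocks and the nonlinear regime, and gives exact recovery at polylogarithmic degree.

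**(2)** In [4], norm-constrained global minimizers are shown to misclassify a vanishing fraction of vertices. That result needs only $d\gg\log n$ and allows degree correction. In our narrower range, we obtain entrywise convergence and no misclassified vertex, for the computed iterates.

**(3)** The results of [1, 15] concern a spectral surrogate and require polynomial degree when the window is fixed.

**(4)** The Hebbian algorithm of [14] optimizes a quadratic objective under an orthonormality constraint, and is analyzed for a fixed chain as $\eta\to0$. Here the loss is logistic and unconstrained, and the network grows.

We have not optimized the logarithmic exponents, and degrees close to the exact-recovery scale $\log n$ remain open. We also use a constant step size and independent examples. Implementations usually decay the step size, read consecutive pairs from a walk, and attach $k$ negatives to each pair.

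## References

[1] Barot, A., Bhamidi, S., and Dhara, S. (2021). Community detection using low-dimensional network embedding algorithms. arXiv:2111.05267.

[2] Chen, Y., Chi, Y., Fan, J., and Ma, C. (2018). Gradient descent with random initialization: Fast global convergence for nonconvex phase retrieval. arXiv:1803.07726.

[3] Daneshmand, H., Kohler, J., Lucchi, A., and Hofmann, T. (2018). Escaping saddles with stochastic gradients. *ICML*.

[4] Davison, A., Morgan, S. C., and Ward, O. G. (2023). Community detection guarantees using embeddings learned by node2vec. arXiv:2310.17712.

[5] Du, S. S., Hu, W., and Lee, J. D. (2018). Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. arXiv:1806.00900.

[6] Foias, C. and Prodi, G. (1967). Sur le comportement global des solutions non-stationnaires des équations de Navier–Stokes en dimension 2. *Rend. Sem. Mat. Univ. Padova* **39**.

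[7] Grover, A. and Leskovec, J. (2016). node2vec: Scalable feature learning for networks. *KDD*.

[8] Harker, C. and Bhaskara, A. (2024). Convergence guarantees for the DeepWalk embedding on block models. arXiv:2410.20248.

[9] Jin, C., Netrapalli, P., Ge, R., Kakade, S. M., and Jordan, M. I. (2019). On nonconvex optimization for machine learning: Gradients, stochasticity, and saddle points. arXiv:1902.04811.

[10] Mikolov, T., Sutskever, I., Chen, K., Corrado, G., and Dean, J. (2013). Distributed representations of words and phrases and their compositionality. *NIPS*.

[11] Min, H., Tarmoun, S., Vidal, R., and Mallada, E. (2021). On the explicit role of initialization on the convergence and implicit bias of overparametrized linear networks. *ICML*.

[12] Perozzi, B., Al-Rfou, R., and Skiena, S. (2014). DeepWalk: Online learning of social representations. *KDD*.

[13] Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* **12**.

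[14] Yang, L. F., Braverman, V., Zhao, T., and Wang, M. (2017). Online factorization and partition of complex networks from random walks. arXiv preprint.

[15] Zhang, Y. and Tang, M. (2021). Exact recovery of community structures using DeepWalk and node2vec. arXiv:2101.07354.

# A Proof Details

We use Bernstein's inequality in the following form [13]. Let $Y_t$ be independent, centered, symmetric $N\times N$ matrices with $\|Y_t\|\le b$ and $\|\sum_t\mathbb EY_t^2\|\le v$. Then

$$\mathbb P\Big[\big\|\textstyle\sum_tY_t\big\|\ge x\Big]\le2N\exp\Big(-\frac{x^2}{2v+2bx/3}\Big).$$

Direct differentiation gives

$$\nabla^2L(W)[\Delta,\Delta]=\sum_{i,j,y}N^y_{ij}\,\sigma'(u_i^\top v_j)\,(\Delta_UV^\top+U\Delta_V^\top)_{ij}^2-2\langle\Delta_U,G\Delta_V\rangle. \tag{8}$$

The function $x\mapsto-\sum_yq^y_{ab}\log\sigma(yx)$ is minimized at $X^*_{ab}$. On a bounded interval, its second derivative lies between positive constants. Let $\bar L^*$ be the value of $\bar L$ when all scores equal their targets. For $\|W\|_\infty\le R$ it follows that

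$$\bar L(W)-\bar L^*\asymp n\,\mathcal E(W),\qquad \|\bar G\|_F^2\asymp\mathcal E(W). \tag{9}$$

## A.1 Proofs of Lemmas 1–3

*Proof of Lemma 1.* Regularity follows from Bernstein's inequality with $v\le Cd$ and from (2). In a regular graph, each degree is $1+O(\varepsilon)$ times its barred value, which is of order $d$. This gives (a), as well as $\|P-\bar P\|\le C\varepsilon$ and $\|P\|\le C$. Hence $\|N^y-\bar N^y\|\le C\varepsilon$.

For (b), multiply $F$ by a smooth cutoff and expand it in an absolutely convergent Fourier series on a large cube. Each Fourier mode multiplies $N^y-\bar N^y$ on both sides by diagonal unitary matrices, which preserves its norm.

For (c), fix $|z|\le R$, and let $F$ be the array with rows $\sigma(-z^\top v_j)v_j$. Then

$$\|(P-\bar P)F\|_\infty\le C(\varepsilon+\max_i\mathrm{disc}_i(W)).$$

For $t\ge1$ the array $\bar P^tF$ is bounded and constant on blocks, so regularity gives $\|(P-\bar P)\bar P^tF\|_\infty\le C\varepsilon$. Now use

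$$P^h-\bar P^h=\sum_{t=0}^{h-1}P^{h-1-t}(P-\bar P)\bar P^t$$

and the fact that $P$ does not increase $\|\cdot\|_\infty$. Taking $z=u_i$ bounds the contribution of $N^+$ to the gradient in $u_i$. The gradient in $v_j$ is treated identically because $N^+$ is symmetric. The contribution of $N^-$ is $O(\varepsilon)$ by (a). □

By part (a), $\|G\|$ and $\|\nabla^2L\|$ are bounded by constants when the rows of $W$ are bounded.

*Proof of Lemma 2.* (a) While all rows have norm at most $3R$, an update moves each of its two rows by at most $C\eta$. Lightness and induction give the first claim.

Let $\Lambda_t$ be the $2n\times2n$ matrix equal to $C\eta$ on the $2\times2$ submatrix indexed by the rows of the $t$-th example, and zero elsewhere. Then $\Lambda=\sum_t\Lambda_t$ is symmetric with row sums at most $C\tau$. Put $\Theta=\sum_{h\ge0}\Lambda^h$.

The norms of the $r\times r$ blocks of the $t$-th update's Jacobian are bounded entrywise by $I+\Lambda_t$. Those of any product of consecutive Jacobians are therefore bounded by $\Theta$. Since $\|\Theta\|\le2$, the Lipschitz bound follows. Expanding the full product also gives

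$$\Big\|D\Phi(W)-I+\eta\sum_t\nabla^2f(W;\omega_t)\Big\|\le C\tau^2. \tag{10}$$

Indeed, the terms of order at least two are bounded by $\sum_{h\ge2}\Lambda^h$, and evaluating the first-order terms at $W$ costs at most $C\tau\Lambda$.

Let $x=(|\Delta_j|)_j$. The row norms of all intermediate differences are bounded by $\Theta x$. So the Taylor remainder of update $t$ is bounded by $C\Lambda_t(\Theta x)^2$, with squares taken entrywise. Propagating the remainders and applying Cauchy–Schwarz gives

$$(|Q_i|)_i\le C\Theta\Lambda(\Theta x)^2\le C\Theta\Lambda\Theta\,x^2.$$

This is (3) with $\Gamma=C\Theta\Lambda\Theta$.

(b) An example touches a given row with probability at most $C/n$, so the round is light w.o.p. Evaluating all gradients at $W$ changes each row of $\Phi(W)$ by $O(\tau^2)$.

Apply Bernstein's inequality to each coordinate of $\eta\sum_t\nabla f(W;\omega_t)$ and to the segment average of $\eta\sum_t\nabla^2f(\cdot\,;\omega_t)$. The means are given by $\tau\nabla L(W)$ and $\tau H$. The square of each Hessian summand is at most $C\eta^2$ times the projection onto its two rows. Thus in both cases $b\le C\eta$ and $v\le Cm\eta^2/n=C\tau\eta$. A deviation of $\tau^2$ has probability at most $Cne^{-c\tau^3/\eta}$. Together with (2) and (10), this proves (4). □

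*Proof of Lemma 3.* On $\mathcal C$, the entries of $\bar G-\bar G\Pi$ are $O(\varepsilon/n)$. With Lemma 1(b), this gives

$$\|\bar G-\bar G\Pi\|_F\le C\varepsilon,\qquad \|G-\bar G\Pi\|\le C\varepsilon. \tag{11}$$

The first term of (8) is nonnegative. Hence

$$\langle\Delta,H\Delta\rangle\ge-C\varepsilon\|\Delta\|_F^2-C\|\Delta\|_F\|\Pi\Delta_V\|_F.$$

Expand $\|(I-\tau H)\Delta\|_F^2$, and use $\|H\|\le C$, $\tau\le\varepsilon$ and (4). □

## A.2 Proof of Lemma 4

Fix $i$. Obtain $A'$ from $A$ by resampling all pairs incident to $i$. W.o.p. both graphs are regular.

**Coupling the examples.** Suppose both graphs are regular. Their degrees differ by $O(d)$ at $i$, by one at $O(d)$ other vertices, and nowhere else. So their distributions $\mu$, and likewise $\nu$, are $O(1/n)$ apart in total variation. Apart from row $i$, only $O(d)$ transition rows change, each by $O(1/d)$. Thus a step from stationarity can be coupled with failure probability $O(1/n)$, and the two example laws are $O(1/n)$ apart.

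Given any $(A,A')$, draw independent pairs $(\omega_t,\omega_t')$ from a maximal coupling of the two laws. The conditional law of $(\omega'_t)_t$ depends only on $A'$. Therefore $(A',W_0,(\omega_t')_t)$ is independent of row $i$ of $A$.

W.o.p., in each round both lists are light and differ in at most $C\tau/\eta$ positions. Replace the differing examples one at a time. Each replacement changes an intermediate state by $O(\eta)$, and the rest of the round is 2-Lipschitz by Lemma 2(a), applied with $2C_*$. Hence the two round maps satisfy

$$\sup_{W\in\mathcal C}\|\Phi_s(W)-\Phi'_s(W)\|_F\le C\tau. \tag{12}$$

**Auxiliary trajectories.** A *guess* is a point $\hat v\in n^{-1/2}\mathbb Z^{K\times r}$. Let $\mathcal C(\hat v)$ be the closed convex set of those $W\in\mathcal C$ whose block means of $V$ are entrywise within $n^{-1/2}$ of $\hat v$. We keep only the guesses for which this set is nonempty. For each sequence of guesses, define

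$$W_0'=W_0,\qquad W'_{s}=\text{the Frobenius projection of }\Phi'_{s}(W'_{s-1})\text{ onto }\mathcal C(\hat v_{s}).$$

There are at most $\exp(C\ell T/\tau)\le\exp(CT^2\ell^2)$ sequences. Each resulting trajectory is independent of row $i$ of $A$.

Fix a sequence, a round and a point $z$. By Bernstein's inequality, each sum in the definition of $\mathrm{disc}_i(W'_s)$ has norm at most $\varepsilon/4$, except with probability $Ce^{-c\varepsilon^2d}$. The term $j=i$ contributes only $O(1/n)$. For regular $A$ the sums are $C$-Lipschitz in $z$, so a net of $(C/\varepsilon)^r$ points suffices. By (2) and a union bound, w.o.p. $\mathrm{disc}_i(W'_s)\le\varepsilon/2$ for all sequences and all $s$.

**The correct guesses.** As long as $W_0,\dots,W_s\in\mathcal C$, choose $\hat v_s$ by rounding the block means of $V$ in $W_s$. Then $W_s\in\mathcal C(\hat v_s)$, and $\Delta_s=W'_s-W_s$ satisfies $\|\Pi\Delta_{s,V}\|_F\le2\sqrt r$.

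This choice depends only on the past, so w.o.p. (4) holds for each pair $(W_s,W'_s)$. Projection does not increase the distance to a point of the set. Lemma 3 and (12) therefore give

$$\|\Delta_{s+1}\|_F\le(1+C\tau\varepsilon)\|\Delta_s\|_F+C\tau.$$

Since $\varepsilon T\le1$, we obtain $\|\Delta_s\|_F\le CT$. Row $i$ of $A-\bar A$ has norm $O(\sqrt d)$. By Cauchy–Schwarz and (2),

$$|\mathrm{disc}_i(W_s)-\mathrm{disc}_i(W_s')|\le CT/\sqrt d=o(\varepsilon).$$

A union bound over $i$ completes the proof. □

## A.3 Proof of Theorem 1

Work on the events of Lemmas 1 and 4, and on the event of Lemma 2(b) at each $W_s\in\mathcal C$. Assume also that $U^\top U/n=\frac{\alpha^2}3I+o(1)$ initially, which holds w.o.p.

Suppose $W_0,\dots,W_s\in\mathcal C$. Lemma 1(c), Lemma 4 and (4) give (5) up to index $s$, with a constant independent of $R'$. We prove the remaining claims up to $W_{s+1}$.

**Conservation.** By (1), $U^\top\nabla_U\bar L=(\nabla_V\bar L)^\top V$. So (5) changes $U^\top U-V^\top V$ by $O(n\tau\varepsilon)$ per round. As $\varepsilon T=1/\ell$,

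$$(U^\top U-V^\top V)/n=\tfrac{\alpha^2}3I+o(1). \tag{13}$$

**Contraction.** For fixed $V$, the part of $\bar L$ involving $u_i$ is a convex function with bounded Hessian. By lumpability, this function depends only on $\kappa(i)$. Its gradient step of size $\tau$ is nonexpansive. Summing the errors in (5) proves the second claim of (7).

Similarly, the part involving $v_j$ depends only on $\kappa(j)$. On the ball of radius $R$, its Hessian is at least $cU^\top U/n\succeq cI$, by (13). So each round multiplies within-block distances in $V$ by at most $1-c\tau$ and adds at most $C\tau\varepsilon$. These distances remain at most $C\varepsilon$, including inside rounds. We take $R'$ to be this last constant.

**Descent.** The Hessian of $\bar L$ is bounded, and the error in (5) has Frobenius norm $O(\sqrt n\tau\varepsilon)$. Taylor's formula and Young's inequality give (6). In particular, $\bar L\le\bar L(W_0)+o(n)\le n$, since $\bar L(W_0)=n\log2$.

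**Boundedness.** Let $u_{(a)}$ and $v_{(b)}$ denote block means. We have $-\sum_yq^y_{ab}\log\sigma(yx)\ge q_{\min}|x|$. Hence $\bar L\le n$ implies

$$|u_{(a)}^\top v_{(b)}|\le C_0:=1/(q_{\min}\pi_{\min}^2).$$

By (7), each $u_i$ is within $2\alpha\sqrt r+1$ of its block mean. Since $V^\top V\preceq U^\top U$,

$$\sqrt{\pi_b}\,|v_{(b)}|^2\le\frac{|Vv_{(b)}|}{\sqrt n}\le\frac{|Uv_{(b)}|}{\sqrt n}\le C_0+(2\alpha\sqrt r+1)|v_{(b)}|.$$

This bounds $v_{(b)}$, and hence every $v_j$, in terms of $C_0$, $\pi_{\min}$ and $\alpha\sqrt r$ alone. The trace of (13) then bounds each $u_{(a)}$, and hence every $u_i$.

None of these bounds depends on $R$. Choose $R$ to exceed them, and $\alpha\sqrt r$, by one. Then $W_{s+1}$ and the iterates leading to it lie in $\mathcal C$, which closes the induction. □

## A.4 Proof of Lemma 5

**Negative curvature.** The matrix $\bar G\Pi$ has rank at most $K$. By (9) and (11), both $\|\bar G\Pi\|$ and $\|G\|$ are at least $g=c\sqrt\zeta$.

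Let $\sigma_K$ be the $K$-th singular value of $\Pi V$. The range of $\Pi$ has dimension $K\le r$, so

$$g\,\sigma_K\le\|\bar G\Pi V\|\le(\chi+C\varepsilon)\sqrt n.$$

Let $z$ be a corresponding unit right singular vector. Since $W\in\mathcal C$, we get $\max_j|v_j^\top z|\le C\chi/g+o(1)$. Take unit vectors $a,b$ with $a^\top Gb\ge g$, and put $\Delta=[az^\top;\,tbz^\top]$. By (8) and Lemma 1(a),

$$\nabla^2L(W)[\Delta,\Delta]\le C\chi^2/g^2+Ct^2-2tg+o(1).$$

Choose $t=g/C$. For all sufficiently small $\chi$ we obtain $\lambda_{\max}(-\nabla^2L(W))\ge2\gamma$, where $\gamma>0$ does not depend on $\chi$.

**Part (a).** Write $\nabla^2L=\mathcal D+\mathcal O$, where $\mathcal D$ consists of the $r\times r$ diagonal blocks. These blocks are positive semidefinite. Put $M=-\mathcal D-\bar{\mathcal O}$. Lemma 1(b) gives $\|M+\nabla^2L\|\le C\varepsilon$ on $\mathcal C$. Let $(\lambda,e)$ be a top eigenpair of $M(W)$, so that $\gamma\le\lambda\le C$.

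The entries of $\bar{\mathcal O}$ are $O(1/n)$. The equation $(\lambda I+\mathcal D)e=-\bar{\mathcal O}e$ therefore gives

$$\|e\|_\infty\le C/\sqrt n. \tag{14}$$

The same bound holds at any point of $\mathcal C$, for any unit eigenvector of $M$ with eigenvalue at least $\gamma/2$.

Let $W'\in\mathcal B(W)$. The bounded row and column sums of $N^\pm$ give $\|\mathcal D(W')-\mathcal D(W)\|_F\le C\delta\sqrt n$. Also, $\|\bar{\mathcal O}(W')-\bar{\mathcal O}(W)\|_F\le C\delta$. With (14), these imply

$$\|(M(W')-M(W))e\|_F\le C\delta.$$

In particular, $\lambda_{\max}(M(W'))\ge\gamma/2$. The same estimate therefore holds for a top eigenvector of $M(W')$, and it gives $\lambda_{\max}(M(W'))\le\lambda+C\delta$. This proves (a).

**Part (b).** Write $e=[e_U;e_V]$ and $Z=e_UV^\top+Ue_V^\top$. By (8), $2\langle e_U,Ge_V\rangle\ge\gamma-C\varepsilon$, so $\|Ge_V\|_F\ge\gamma/3$. Since $ZG^\top=e_U(GV)^\top+U(Ge_V)^\top$,

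$$\|ZG^\top\|_F\ge(\alpha\gamma/6-\chi-C\varepsilon)\sqrt n.$$

Taking $\chi\le\alpha\gamma/12$ yields $\|Z\|_F^2\ge cn$.

Now $\langle e,\nabla f(W;\omega)\rangle=-\psi_y(u_i^\top v_j)Z_{ij}$, and each negative example has probability at least $c/n^2$. So this random variable has second moment at least $c/n$. By (14), it is bounded by $C/\sqrt n$. These two facts imply (b). □

## A.5 Proof of Lemma 6

Suppose that the algorithm stays in $\mathcal B=\mathcal B(W)$ for a whole phase with probability greater than $1-p$.

Start one trajectory at $X_0=W$. Start another at $Y_0=W-\eta\nabla f(W;\omega_0)$, where $\omega_0$ is an independent example. Drive both with the same $S$ rounds. Each is distributed as a run of the algorithm from $W$.

With probability at least $1-3p$, both stay in $\mathcal B$, all rounds are light, and (4) holds for all pairs $(X_s,X_s)$ and $(X_s,Y_s)$. By Fubini's theorem, we may fix the $S$ rounds so that this happens for all $\omega_0$ in a set $\Omega$ of probability at least $1-3p$. From now on only $\omega_0$ is random.

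Put $\Delta_s=Y_s-X_s$ and $\rho=1+\tau\lambda$. On $\Omega$,

$$\Delta_{s+1}=\tilde J_s\Delta_s=J_s\Delta_s+Q_s.$$

Here $\tilde J_s$ is the averaged Jacobian, $Q_s$ obeys (3), and $J_s=D\Phi_{s+1}(X_s)$ does not depend on $\omega_0$. By (4) and Lemma 5(a), both $J=J_s$ and $J=\tilde J_s$ satisfy

$$\|J\|\le\rho+C\tau\delta,\qquad \|J^\top e-\rho e\|_F\le C\tau\delta. \tag{15}$$

We use repeatedly that $\delta\tau S=O(\ell^{-1/4})$.

**Step 1: The response is small in every fixed direction.** Let $\Omega_0=\Omega$ and $\Omega_{s+1}=\Omega_s\cap\{\|\Delta_s\|_F\le\delta\}$. Define

$$b_s^2=\sup_{\|F\|_F=1}\mathbb E\big[\langle F,\Delta_s\rangle^2\mathbf 1_{\Omega_s}\big].$$

Each row is touched by $\omega_0$ with probability $O(1/n)$, so $b_0\le C\eta/\sqrt n$.

For $\|F\|_F=1$, put $x_j=\sum_i|F_i|\Gamma_{ij}$. The vector $x$ is deterministic and $|x|\le C\tau$. By (3) and Cauchy–Schwarz,

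$$\langle F,Q_s\rangle^2\le\|\Delta_s\|_F^2\sum_jx_j^2|\Delta_{s,j}|^2.$$

Since $\mathbb E[|\Delta_{s,j}|^2\mathbf 1_{\Omega_s}]\le rb_s^2$, it follows that

$$\mathbb E\big[\langle F,Q_s\rangle^2\mathbf 1_{\Omega_{s+1}}\big]^{1/2}\le C\tau\delta\,b_s. \tag{16}$$

Thus $b_{s+1}\le(\rho+C\tau\delta)b_s$, and so $b_s\le C\eta\rho^s/\sqrt n$.

**Step 2: The norm initially stays of order $\eta$.** Let $s_1$ be the first integer with $\rho^{s_1}\ge\sqrt n$. Since $\rho^S\ge n^3$, we have $s_1<S$. For $s\le s_1$, Lemma 3 shows that on $\Omega_s$

$$\|\Delta_s\|_F\le\Xi:=C\eta+C\tau\sum_{t<s_1}\|\Pi\Delta_{t,V}\|_F\,\mathbf 1_{\Omega_t}.$$

The map $\Delta\mapsto\Pi\Delta_V$ is a projection onto $Kr$ dimensions. Therefore

$$\mathbb E\,\Xi\le C\eta+C\tau\sqrt{Kr}\sum_{t<s_1}b_t\le C\eta.$$

By Markov's inequality, $\Omega'=\Omega\cap\{\Xi\le C\eta/p\}$ has probability at least $1-4p$. Since $\eta=o(\delta)$, induction on $s$ gives $\Omega'\subset\Omega_{s_1}$. Hence $\|\Delta_{s_1}\|_F\le C\eta/p$ on $\Omega'$.

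**Step 3: The component along $e$ reaches order $\eta$.** Let $a_s=\rho^{-s}\langle e,\Delta_s\rangle$. Then

$$a_{s+1}-a_s=\rho^{-s-1}\big(\langle J_s^\top e-\rho e,\Delta_s\rangle+\langle e,Q_s\rangle\big).$$

By (15), (16) and Step 1, this has $L^2$ norm at most $C\tau\delta\eta/\sqrt n$ on $\Omega'$. So $(a_{s_1}-a_0)\mathbf 1_{\Omega'}$ has $L^2$ norm $o(\eta/\sqrt n)$.

By Lemma 5(b), $|a_0|\ge c\eta/\sqrt n$ with probability at least $5p$. Consequently, some $\omega_0\in\Omega'$ satisfies $|\langle e,\Delta_{s_1}\rangle|\ge c\eta$.

**Step 4: The trajectories separate.** Fix this $\omega_0$ and apply (15) to $\tilde J_s$. For $s_1\le s\le S$ we get $\|\Delta_s\|_F\le C\rho^{s-s_1}\eta/p$. Hence

$$\rho^{-(S-s_1)}|\langle e,\Delta_S\rangle|\ge c\eta-C\delta\tau S\,\eta/p\ge c\eta/2.$$

Since $\rho^{S-s_1}\ge n^{5/2}/2$ and $\eta\ge1/n$, we obtain $\|\Delta_S\|_F\ge cn^{3/2}$. This contradicts $X_S,Y_S\in\mathcal B$. □

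## A.6 Proof of Theorem 2

Fix $\zeta>0$. A phase lasts time $O(\ell)$, so at least $c\ell^4$ consecutive phases end before time $\frac12\ell^5$. Call a phase *stuck* if it starts at a $(\zeta,\chi)$-saddle $W$ and stays in $\mathcal B(W)$. Given a regular $A$ and the past, Lemma 6 shows that a phase is stuck with probability at most $1-p$. By Azuma's inequality, w.o.p. at least $c\ell^4$ of these phases are not stuck.

Work also on the event of Theorem 1. Suppose that all these phases start with $\mathcal E\ge\zeta$, and consider one that is not stuck.

- If it starts at a saddle, it moves farther than $\delta\sqrt n$, because it remains in $\mathcal C$.
- Otherwise, it starts with $\|\nabla\bar L\|_F>\chi\sqrt n$. By (5) and smoothness, in time $t$ it moves at least $(t\chi-Ct^2-Ct\varepsilon)\sqrt n$. For a small constant $t$, this again exceeds $\delta\sqrt n$.

Movement within a round is $O(\tau\sqrt n)$, so the displacement is at least $\delta\sqrt n/2$ at the end of some round. By Cauchy–Schwarz, the phase contributes at least $c\delta^2n/\ell$ to $\sum_s\|W_{s+1}-W_s\|_F^2/\tau$. The whole sum is therefore at least $c\ell^3\delta^2n=c\ell^{1/2}n$. But (6) bounds it by $Cn$, a contradiction.

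Thus $\mathcal E<\zeta$ at some time before $\frac12\ell^5$. By (6), $\bar L$ increases by only $o(n)$ afterwards. By (9), all later iterates up to time $T$ satisfy $\mathcal E\le C\zeta$, where $C$ does not depend on $\zeta$.

For the entrywise bound, divide $[-\alpha,\alpha]^r$ into equal cubes of diameter at most $\xi/(3R)$. W.o.p. each cube contains the initial vectors of at least $c_\xi n$ vertices of each block, for some constant $c_\xi>0$. Given $i,j$, averaging yields $i'$ in the same block and cube as $i$, and $j'$ in the same block as $j$, such that

$$|u_{i'}^\top v_{j'}-X^*_{\kappa(i)\kappa(j)}|\le C\sqrt{\zeta/c_\xi}.$$

By (7) and the definition of $\mathcal C$, we have $|u_i^\top v_j-u_{i'}^\top v_{j'}|\le\xi/3+o(1)$. Choosing $\zeta$ small proves the first claim.

Finally, Lemma 1(b) with radius $\max\{R,R_*\}$ gives $|L-\bar L|\le C\varepsilon n$ whenever the rows are bounded by that radius. We have $\bar L\ge\bar L^*$ everywhere, while the iterates satisfy $\bar L\le\bar L^*+C\zeta n$. The second claim follows. □

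## A.7 Proof of Theorem 3

**The rows and columns of $X^*$ are distinct.** Let $\mathsf P_{ab}\propto B_{ab}\pi_b$ be the transition matrix of the lumped chain. Its rows are distinct. It is positive and reversible, so its eigenvalues lie in $(-1,1]$.

Put $\varphi(x)=\sum_h\theta_hx^{h-1}$ and $\theta_{w+1}=0$. Then $\varphi(1)=1$, and for $|x|<1$,

$$(1-x)\varphi(x)=\theta_1-\sum_{h=1}^w(\theta_h-\theta_{h+1})x^h>0.$$

So $\varphi(\mathsf P)$ is invertible, and $\sum_h\theta_h\mathsf P^h=\mathsf P\varphi(\mathsf P)$ has distinct rows. Hence $X^*$ has distinct rows.

If two columns of $X^*$ were equal, the corresponding columns of $\sum_h\theta_h\mathsf P^h$ would be proportional. By reversibility the corresponding rows would be proportional, and thus equal, which is impossible.

**Separation.** Let $g_*>0$ be the least sup-norm distance between two rows, or two columns, of $X^*$. Apply Theorem 2 with $\xi=g_*/4$. For $i,j$ in different blocks,

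$$|v_i-v_j|\ge\frac{g_*}{2R},\qquad |u_i-u_j|\ge\frac{g_*}{2\max_t|v_t|}.$$

By Theorem 1, the blocks have diameter $o(1)$ in $V$ and at most $2\alpha\sqrt r+o(1)$ in $U$. When $\alpha\sqrt r\le1$, the separation in $U$ is bounded below independently of $r$ and $\alpha$.

**Clustering.** Suppose the blocks have diameter at most $D$ and mutual distance at least $D_*$. The optimal $K$-means cost is at most $nD^2$. So every block contains a point within $CD$ of a computed center, and the whole block lies within $D'=(C+1)D$ of that center. Here $C$ depends only on $\pi_{\min}$ and the approximation factor.

If $2D'<D_*$, these $K$ centers are distinct, and every point is strictly closest to the center of its own block. This inequality holds for $V$ when $n$ is large. It holds for $U$ when $\alpha\sqrt r\le\alpha_0$ with $\alpha_0$ sufficiently small. □
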